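\documentclass[english,aps,manuscript]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Reproducibility of consensus in critical fully connected societies
with Gaussian issues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether two societies that receive the same information reach the
same consensus. We study Neirotti's fully connected society of $M$
perceptrons, with Gaussian issues, at the critical interaction for which
the social rule drops out of the energy. The temperature is any fixed
positive number, the volume of information is $\alpha=e^{xM+o(M)}$ with
$x>0$, and the dimension tends to infinity before $M$ does. We prove that
the agents agree among themselves, and that two independent equilibrium
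copies of the society reach the same consensus, up to a global sign, with
limiting probability $\max\{1-x,0\}$. Otherwise the copies are
uncorrelated. For $x<1$ the Gibbs weight of the consensus reached has the
limiting law $\mathrm{Beta}(1-x,x)$. In this regime more information makes
the outcome less reproducible, and reproducibility is lost at the time
$\alpha=e^{M+o(M)}$, whatever the temperature.
\end{abstract}
\maketitle

In this letter we ask whether a consensus is determined by the information
that produced it. Two copies of a society are shown the same issues and
equilibrate without communicating. We say that the consensus is
\emph{reproduced} if the copies then classify almost all new issues in the
same way, up to an exchange of the two labels. We compute the probability
of this event for the society of Ref.~\cite{neirotti} at its critical
point, where the social rule no longer selects the outcome.

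In that model agent $a\in\{1,\dots,M\}$ has a synaptic vector
$J_a\in\mathbb{R}^N$, which we normalize to unit length, and holds the
opinion $\mathrm{sgn}(J_a\cdot\xi)$ on the issue $\xi$. There are
$P=\alpha N+O(1)$ independent issues, and $\alpha$ plays the role of time.
An issue on which $k$ agents oppose the social rule $B$ has energy
$k[1-\eta_0(k-1)]$. The replica symmetric calculation of \cite{neirotti}
gives a consensus for or against $B$ according as $H_0\equiv M\eta_0$ is
below or above $1$, and none at $H_0=1$. It also gives zero overlap between
replicas for every $\alpha$. For finite $M$ the two tendencies balance
exactly at $\eta_0=1/(M-1)$, and we take this value. The Boltzmann factor
of one issue for the configuration $X=(J_1,\dots,J_M)$ is then
\begin{equation}
\psi(X,\xi)\equiv\exp\left(-\beta\,\frac{k(M-k)}{M-1}\right).
\label{psi}
\end{equation}
This is invariant under $k\to M-k$, so $k$ may count the agents holding
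either opinion, and $B$ disappears. The Gibbs measure is
$G(dX)=Z^{-1}\prod_\mu\psi(X,\xi_\mu)\,dX$, where $dX$ is the product of
uniform probability measures on the sphere; $\langle\cdot\rangle$ denotes
its average. We make one change to the model. The issues of
\cite{neirotti} are binary strings, whose fields $J_a\cdot\xi$ are treated
there as Gaussian. Our issues are standard Gaussian vectors.

Perceptrons that learn from one another have been studied dynamically in
\cite{metzler,vicente}. The closest equilibrium work concerns
$\beta=\infty$, where $Z$ is the sum of the $M$th powers of the volumes of
the cells cut out by the issues. Such sums were treated with replicas by
Monasson and O'Kane \cite{okane} and by Weigt and Engel \cite{weigt}. The
solution of \cite{weigt} with zero overlap between cells is locally stable
once $\alpha$ exceeds a value of order $M^2$. That binding copies of a
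disordered system together can freeze them is familiar from the theory of
glasses \cite{monasson}; see \cite{bunin} for a recent treatment of coupled
random energy models \cite{derrida}. The laws of the weights in a frozen
phase are known rigorously in models whose states are independent by
construction \cite{ruelle,bolthausen}. For a single spherical perceptron
with a bounded continuous potential, a variational formula for the free
energy was recently obtained in \cite{openai}. We know of no earlier
determination of the overlap law of (\ref{psi}).

For two independent samples $X,X'$ from $G$ we define the overlap
$q\equiv J_1\cdot J_1'$, and the weight of the consensus reached by $X$,
\[
w(X)\equiv G\{X':|J_1\cdot J_1'|>1/2\}.
\]
Their laws include the average over the issues.

\medskip\noindent\textbf{Theorem.} \emph{Consider the model (\ref{psi}) with
Gaussian issues and fixed $\beta\in(0,\infty)$. Let $\alpha=\alpha(M)$
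satisfy $M^{-1}\log\alpha\to x\in(0,\infty)$, and put $m\equiv\min\{x,1\}$.
The following hold when $N\to\infty$ and then $M\to\infty$.}

\emph{(i) With probability tending to one, all angles between agents are at
most $R\equiv M(\log M)^2/\alpha$.}

\emph{(ii) In probability,}
\[
\frac{\log Z}{NM}-\log\frac{\sqrt\pi\,M}{2\alpha\sqrt{\log M}}
\longrightarrow
\begin{cases}\log x,&x\le1,\\ x-1,&x\ge1.\end{cases}
\]

\emph{(iii) The law of $q$ converges to
$m\,\delta_0+\frac{1-m}{2}(\delta_1+\delta_{-1})$.}

\emph{(iv) If $x<1$, the law of $w$ converges to the one with density
$\pi^{-1}\sin(\pi x)\,w^{-x}(1-w)^{x-1}$ on $(0,1)$. If $x\ge1$, then
$w\to0$ in probability.}\medskip

The following heuristic is Derrida's freezing argument \cite{derrida}
applied to the cells. There are roughly $\alpha^N$ distinguishable positions
for a consensus. With probability $e^{-Nv}$, a given position is surrounded
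by a gap from which $Nv$ issues are missing, and such a gap offers the
society a volume proportional to $v^{NM}$. The preferred value $v=M$ is
available only if $\log\alpha>M$. Otherwise the society must use the few
widest gaps, which are the same for both copies.

The proof computes $\log Z$ accurately enough to find the density of issues
at the edge of the gap. Comparing this density with the effect of one
additional issue will identify the law of $w$.

Throughout, $M$ is large and fixed while $N\to\infty$. The expressions
``w.h.p.''\ (with high probability), $o(N)$ and $o_N(1)$ refer to this
limit. All other asymptotic notation refers to $M\to\infty$, with constants
that may depend on $\beta$, $x$ and fixed auxiliary parameters. A set of
configurations, or of pairs, is \emph{negligible} if its Gibbs measure tends
to zero in probability as $N\to\infty$. An issue \emph{splits} $X$ if the
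agents are not unanimous on it. In that case
$e^{-\beta M}\le\psi\le e^{-\beta}$, and otherwise $\psi=1$. By the bounded
differences inequality \cite{mcdiarmid}, a deviation of order $N$ of
$\log Z$ from its mean has probability exponentially small in $N$. The same
is true of restricted partition functions. For unit vectors we put
$D(c,c')\equiv\sqrt{1-(c\cdot c')^2}$, which is a metric on lines.

We first fix the scales. Let $b\equiv1-e^{-\beta}$, let
$\cH(y)\equiv\int_y^\infty e^{-u^2/2}du/\sqrt{2\pi}$, and define $t$ by
$\cH(t)=1/M$, so that $t\sim\sqrt{2\log M}$. Put
\[
f_\varepsilon(z)\equiv[1-b\cH(|z|/\varepsilon)]^M,\qquad
A(s)\equiv\int_0^\infty[1-f_1(y)^s]\,dy .
\]
For fixed $s>0$ and $\kappa>0$ the integrand tends to $1$ uniformly on
$y\le(1-\kappa)t$, and the range $y>t$ contributes $O(1/t)$. Hence
$A(s)\sim t$. Since $A$ is increasing and concave, $A'(s)=o(t)$. Both
estimates are locally uniform in $s>0$. With $z$ a standard Gaussian
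variable we set
\begin{equation}
\varepsilon\equiv\sqrt{\frac\pi2}\,\frac{sM}{\alpha A(s)},\qquad
f\equiv f_\varepsilon,\qquad r\equiv-\alpha\log\E f^s,\qquad
\ell\equiv-\alpha\frac{\E[f^s\log f]}{\E f^s}.
\end{equation}
The scales $\varepsilon$ and $R$ are exponentially small in $M$, and the
Gaussian density is constant on them up to exponentially small errors.
Therefore
\begin{equation}
\alpha\E(1-f_d^s)=sMd/\varepsilon+o(1)\qquad(0<d\le2R),
\label{gap}
\end{equation}
and likewise $r=sM+o(1)$ and $0\le\ell\le(1+o(1))sMA'/A=o(M)$.

Let $\rho\equiv M^{10}/\alpha$. We take $s=1$ if this gives
$r-s\ell\le-\log\rho$. Otherwise we choose $s\in(m/2,1)$, by continuity, so
that $r-s\ell=-\log\rho$. In both cases $s\to m$ and
\begin{equation}
\cF\equiv M\log\varepsilon-M+s^{-1}\log\alpha
=(M-1)\log\varepsilon-(r-s\ell)-\ell+O(\log M).
\label{F}
\end{equation}

The edge of the gap is described by
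$\zeta(z)\equiv t(|z|/\varepsilon-t)$. Since
$M\cH(t+\zeta/t)\to e^{-\zeta}$, we have, locally uniformly in $\zeta$,
\[
f(z)\to F(\zeta)\equiv\exp(-be^{-\zeta}).
\]
Convexity of $\cH$ on $[0,t]$ also gives $f\le e^{-b(1+|\zeta|)}$ for
$\zeta\le0$. For a fixed bounded interval $I$ and a unit vector $c$, the
window $W_c\equiv\{\xi:\zeta(c\cdot\xi)\in I\}$ has probability
$(1+o(1))|I|n/\alpha$, where
\[
n\equiv\sqrt{2/\pi}\,\alpha\varepsilon/t\sim mM/(2\log M).
\]
An accuracy $o(n)$ in $N^{-1}\log Z$ will thus resolve the edge.

\medskip
We begin with the lower bound
\begin{equation}
N^{-1}\log Z\ge\cF-O(M^{0.9})\qquad\text{w.h.p.}
\label{lower}
\end{equation}
Fix a unit vector $c$, put $z_\mu=c\cdot\xi_\mu$ and
$y_\mu=|z_\mu|/\varepsilon$, and define
\[
V(c)\equiv\int dg\prod_\mu[1-b\Theta_\mu(g)],\qquad
\Theta_\mu(g)\equiv\one\{\mathrm{sgn}(z_\mu)\,g\cdot\xi_\mu<-y_\mu\},
\]
where $g$ is a uniform unit vector orthogonal to $c$. An agent
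$c\cos\theta+g\sin\theta$ with $0\le\theta\le\arctan\varepsilon$ can
disagree with $c$ on $\xi_\mu$ only if $\Theta_\mu(g)=1$. These agents fill
a cap of measure
$\Omega=(\varepsilon/\sqrt{1+\varepsilon^2})^Ne^{o(N)}$. As
$\psi\ge e^{-\beta k}$, the configurations inside the cap contribute at
least $(\Omega V(c))^M$ to $Z$. A given configuration lies in the cap for a
set of $c$ of measure at most $\Omega$, so
\begin{equation}
Z\ge\Omega^{M-1}\int dc\,V(c)^M.
\label{caps}
\end{equation}

Let $\Q$ be the law under which the issues are independent, with their
Gaussian density tilted by $f(c\cdot\xi)^s/\E f^s$. The components
orthogonal to $c$ remain standard Gaussian. From $bM\cH(y)\le-\log f$ we
get $\alpha b\,\E_\Q\cH(y)\le\ell/M=o(1)$. By Jensen's inequality
$\log V\ge-\beta\sum_\mu\int dg\,\Theta_\mu$, so $V\ge e^{-N/10}$ w.h.p.\
under $\Q$.

To improve this, insert the factors of $V$ one at a time. Let $[\cdot]$ be
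the average over $g$ weighted by the factors preceding the $\mu$th. Its
density is at most $1/V$, and a cap $\{g\cdot g'>1/2\}$ has measure at most
$e^{-(N-1)/8}$. Hence two samples from $[\cdot]$ satisfy
$|g+g'|\le\sqrt3$ w.h.p., uniformly in $\mu$, and
$\E_\Q([\Theta_\mu]^2)\le\E_\Q\cH(2y/\sqrt3)+o_N(1)$. Moreover
$\alpha\E_\Q\cH(2y/\sqrt3)=O(M^{-0.1})$. Indeed $\alpha\varepsilon=O(M)$,
we have $f^s\le\exp(-sbM^{0.07})$ for $y\le0.96t$, and
$\int_{0.96t}^\infty\cH(2y/\sqrt3)\,dy=O(M^{-1.2})$. Summing the inequality
$-\log(1-b[\Theta_\mu])\le b[\Theta_\mu]+O([\Theta_\mu]^2)$ gives
$M\E_\Q\log V\ge-N(\ell+O(M^{0.9}))$.

By bounded differences, for a suitable constant $C$ the event
\[
\mathcal{A}_c\equiv\Big\{\Big|\sum_\mu\log f(z_\mu)+N\ell\Big|\le N^{2/3},
\quad M\log V(c)\ge-N(\ell+CM^{0.9})\Big\}
\]
holds w.h.p.\ under $\Q$. Undoing the tilt,
$\Pp(\mathcal{A}_c)=e^{-N(r-s\ell)+o(N)}\ge\rho^Ne^{-o(N)}$.

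We now estimate the second moment of $U\equiv\int dc\,\one_{\mathcal{A}_c}$.
Let $c\cdot c'=v$ and $D=D(c,c')$. The fields $z=c\cdot\xi$ and
$z'=c'\cdot\xi$ have joint density at most $1/(2\pi D)$, so the covariance
of $1-f(z)^s$ and $1-f(z')^s$ is at most $M^2/(\alpha^2D)$. Since $f$ is
even, the Hermite expansion shows that this covariance is a power series in
$v^2$ with nonnegative coefficients and no constant term. Comparing with
$v^2=1/2$ when $v^2<1/2$, we find that it is always at most
$3v^2M^2/(\alpha^2D)$. Markov's inequality for
$\prod_\mu f(z_\mu)^sf(z'_\mu)^s$ then gives
\[
\Pp(\mathcal{A}_c\cap\mathcal{A}_{c'})\le\Pp(\mathcal{A}_c)^2
\exp\left(\frac{4Nv^2M^2}{\alpha D}+o(N)\right).
\]
For $D\ge\rho$ the exponential is compensated by the density
$D^Ne^{o(N)}\le e^{-Nv^2/2+o(N)}$ of $v$. The pairs with $D<\rho$
contribute at most $\rho^Ne^{o(N)}\Pp(\mathcal{A}_c)$. Thus
$\E U^2\le e^{o(N)}(\E U)^2$, and $U\ge\E U/2$ with probability at least
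$e^{-o(N)}$. On that event (\ref{F}) and (\ref{caps}) give the inequality
in (\ref{lower}). Concentration of $\log Z$ makes it hold w.h.p., as in
\cite{frieze}.

\medskip
Part (i) follows by a first moment bound. The configurations whose largest
angle lies in $[\theta,2\theta]$ have volume at most
$(2\theta)^{N(M-1)}e^{o(N)}$, and satisfy $\E\psi\le1-b\theta/\pi$. For
$\theta\ge R$ the resulting exponent obeys
\[
(M-1)\log2\theta-b\alpha\theta/\pi\le\cF+O(M\log M)-bM(\log M)^2/\pi.
\]
Summing over dyadic $\theta$ and comparing with (\ref{lower}) proves (i).

For the upper bound on $Z$ we fix a maximal $1/\alpha$-separated net on the
sphere. It has at most $(3\alpha)^N$ points, and at most $e^{NO(\log M)}$
of them lie within $D$-distance $\rho$ of a given one. The \emph{center}
$c=c(X)$ is the net point closest to $\bar J\equiv M^{-1}\sum_aJ_a$. If $X$
satisfies (i), then $|\bar J-c|\le2/\alpha$ and $|J_a-c|\le2R$.

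Let $d_a\le2R$ be the distance from $J_a$ to the span of
$c,J_1,\dots,J_{a-1}$, and let $d=d(X)$ be the geometric mean of the $d_a$.
For a fixed vector $c$ and uniform agents, the $d_a^2$ are independent with
laws $\mathrm{Beta}(\frac{N-a}2,\frac a2)$. Consequently the configurations
satisfying (i) with a given center and $d\le d_0$ have volume at most
$d_0^{NM}e^{o(N)}$. Since
$M\log(\varepsilon/10)+\log3\alpha\le\cF-M$, those with $d<\varepsilon/10$
are negligible. We call $X$ \emph{admissible} if it satisfies (i) and
$d\ge\varepsilon/10$. The following estimate compares
$\bar\psi_X(z)\equiv\E[\psi(X,\xi)\,|\,c\cdot\xi=z]$ with the value for
independent agents occupying the same volume.

\medskip\noindent\textbf{Lemma.} \emph{If $X$ is admissible,
$y\equiv|z|/d\in[M^{-0.1},2t]$ and $K\ge1$, then}
\begin{equation}
\bar\psi_X(z)+be^{-\beta K}
\left(\Pp(\psi<e^{-\beta K}\,|\,z)-\frac{1+M\cH(y)}K\right)_+
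\le f_d(z)+O(M^{-0.4}).
\label{lemma}
\end{equation}

\emph{Proof.} Condition on $z$, which we may take positive. By
Gram--Schmidt orthogonalization, $h_a\equiv J_a\cdot\xi=u_a+d_ag_a$, where
the $g_a$ are independent standard Gaussians and $u_a$ is determined by
$z,g_1,\dots,g_{a-1}$. Let $k$ count the negative $h_a$, and put
$L=(\log M)^5$. Each of $h_a-z$ and $u_a-z$ is the product of $\xi$ with a
vector of length at most $2R=O(d\log^3M)$. Also
$\sum_ah_a-Mz=M(\bar J-c)\cdot\xi$ and $\sum_a(h_a-u_a)=\sum_ad_ag_a$.
Hence, outside an event of probability $O(1/M)$,
\begin{equation}
\max_a\{|h_a|,|u_a|\}\le Ld,\qquad
\Big|\sum_ah_a-Mz\Big|,\ \Big|\sum_au_a-Mz\Big|\le Ld\sqrt M.
\label{good}
\end{equation}

Under (\ref{good}) at least $M^{0.8}$ of the $h_a$ are positive. So if
$k>M/2$, then $\psi\le\exp(-\beta M^{0.8}/2)$. If $k\le M/2$, then
$\psi-e^{-\beta k}\le e^{-\beta k/2}\beta k^2/M$. It follows that
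$\bar\psi_X(z)\le\E e^{-\beta k}+O(1/M)$.

The probability that $h_a<0$, given $g_1,\dots,g_{a-1}$, is
$p_a=\cH(u_a/d_a)$. We claim that (\ref{good}) implies
\[
\sum_ap_a\ge\lambda\equiv(1-M^{-0.4})\min\{M\cH(y),M^{0.1}\}.
\]
This is clear if $u_a<d_a$ for more than $\sqrt M$ agents. Otherwise
discard those agents. Over the remaining ones, the arithmetic mean of $u_a$
is at most $z+O(Ld/\sqrt M)$. The geometric mean of their $d_a$ is at least
$d(1-O(\log L/\sqrt M))$, because every discarded $d_a$ is at most $Ld$.
The geometric mean of $u_a/d_a$ is therefore at most $y+O(L/\sqrt M)$. The
function $v\mapsto\cH(e^v)$ is decreasing, and convex for $v\ge0$, so
$\sum_ap_a\ge(M-\sqrt M)\cH(y+O(L/\sqrt M))$. The claim follows because
$|\cH'/\cH|=O(t)$ in this range.

Let $\tau$ be the first index at which $\sum_{a\le\tau}p_a\ge\lambda$, or
$M$ if there is none. Let $k'\le k$ count the negative $h_a$ with
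$a\le\tau$. Optional stopping gives
\[
\E\Big[e^{-\beta k'}\prod_{a\le\tau}(1-bp_a)^{-1}\Big]=1,\qquad
\E k'=\E\sum_{a\le\tau}p_a\le\lambda+1.
\]
By the first identity and the claim,
$\E e^{-\beta k'}\le e^{-b\lambda}+O(1/M)\le f_d(z)+O(M^{-0.4})$. By the
second, $\Pp(k'\le K<k)\ge\Pp(k>K)-(\lambda+1)/K$. On the event
$k'\le K<k$ we have $e^{-\beta k}\le e^{-\beta k'}-be^{-\beta K}$. Since
$\psi<e^{-\beta K}$ implies $k>K$, (\ref{lemma}) follows. $\square$

\medskip
We use the lemma in a fractional moment bound. For admissible $X$, the Gram
matrix of $(c,J_1,\dots,J_M)$ lies in a compact set of nonsingular matrices
that does not depend on $N$. It determines $d$ and $\bar\psi_X$
continuously. We may therefore divide the admissible configurations into a
number of classes independent of $N$, so that within a class $d$ varies by
a factor of at most $1+1/M$, and $\bar\psi_X$ varies by at most $1/M$ on
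$|z|\le1$.

Take $d$ and $\bar\psi$ from one member of a class. Put
$\varphi=\min\{1,\bar\psi+1/M\}$ on $|z|\le2td$, and $\varphi=1$ elsewhere.
If $Z_c$ is the contribution to $Z$ of the members with center $c$, then
\[
\E[Z_c\,|\,z_1,\dots,z_P]\le(ed^M)^Ne^{o(N)}\prod_\mu\varphi(z_\mu).
\]
Jensen's inequality gives
\begin{equation}
\frac1N\log\E\sum_cZ_c^s\le\log\alpha+sM\log d-\alpha\E(1-\varphi^s)+O(1).
\label{frac}
\end{equation}
By the lemma, with $\gamma\equiv m/20$,
\[
\alpha\E(\varphi^s-f_d^s)_+\le
O(\alpha d)\,(M^{-0.1}+tM^{-0.4s}+M^{-1})=O(M^{1-\gamma}).
\]
The three terms come from $y<M^{-0.1}$, the range of the lemma, and $y>2t$.
By (\ref{gap}), the right side of (\ref{frac}) therefore equals
\begin{equation}
s\cF-sM\left(\frac d\varepsilon-1-\log\frac d\varepsilon\right)
-\alpha\E|\varphi^s-f_d^s|+O(M^{1-\gamma}).
\label{stab}
\end{equation}
As $(\sum_cZ_c)^s\le\sum_cZ_c^s$, Markov's inequality and (\ref{lower})
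give $N^{-1}\log Z=\cF+O(M^{1-\gamma})$ w.h.p. Inserting the value of
$\varepsilon$ proves (ii).

The same comparison shows that a class is negligible unless both subtracted
terms in (\ref{stab}) are $O(M^{1-\gamma})$. We call the remaining classes,
and their members, \emph{regular}. They have
$d/\varepsilon=1+O(M^{-\gamma/2})$. By (\ref{gap}) and the monotonicity of
$f_d$ in $d$,
\begin{equation}
\alpha\E|\varphi^s-f^s|=o(n),\qquad
\alpha\E\big[\,|\bar\psi_X-f|\,;\,|z|\le2td\,\big]=o(n).
\label{reg}
\end{equation}
Write $W_X=W_{c(X)}$. On this window $f_d\to F$ as well. Averaging
(\ref{lemma}) over it gives, for fixed $K$ and uniformly over regular $X$,
\begin{equation}
\Pp(\psi(X,\xi)<e^{-\beta K}\,|\,W_X)\le O(1/K)+o(1),
\label{tight}
\end{equation}
where the constant in $O(1/K)$ does not depend on $K$.

\medskip
Next we exclude intermediate overlaps, using the fact that distant
configurations are split by different issues. Suppose that all agents of
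$X$ lie within $2R$ of a unit vector $c$. Outside an event of probability
$2M\cH(M)$, an issue that splits $X$ has $|c\cdot\xi|\le2MR$, and so does
every issue in $W_c$. If $X'$ is similarly close to $c'$, and
$D(c,c')\ge\rho/2$, the bound $1/(2\pi D)$ on the joint density gives
\begin{equation}
\Pp\big(\xi\text{ splits }X',\text{ and }\xi\text{ splits }X
\text{ or lies in }W_c\big)\le\omega\equiv M^{-5}/\alpha.
\label{cross}
\end{equation}

Let $\mathcal{D}$ be the set of pairs $(X,X')$ that both satisfy (i) and
have $|q|\ge1/M$ and $D(J_1,J_1')\ge\rho/2$. We separate the two copies by
an interpolation modeled on the van den Berg--Kesten inequality \cite{bk}.
Give them a Poisson number of shared issues, of mean $v\alpha N$. Give each
copy in addition an independent Poisson number of private issues, of mean
$(1-v)\alpha N$. Let $\Lambda(v)$ be the expected logarithm of their joint
partition function restricted to $\mathcal{D}$, and let $[\cdot]$ be the
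corresponding Gibbs average. With $\psi'=\psi(X',\xi)$ and a new issue
$\xi$,
\[
\Lambda'(v)=\alpha N\,\E\log\frac{[\psi\psi']}{[\psi][\psi']}
=\alpha N\,\E\log\left(1+\frac{u-aa'}{(1-a)(1-a')}\right),
\]
where $a=[1-\psi]$, $a'=[1-\psi']$ and $u=[(1-\psi)(1-\psi')]$.

The logarithm is at most $O(M)u$. To see this we may assume $a\ge a'$ and
$u>aa'$. If $a\le1/2$, it is at most $4u$. If $a>1/2$, then $a'<2u$, and it
is at most $-\log[\psi']\le[-\log\psi']\le\beta Ma'/b$. By (\ref{cross}) we
conclude that $\Lambda(1)\le\Lambda(0)+O(M^{-4})N$.

At $v=0$ the issues of the two copies are independent. By rotation
invariance, their unrestricted Gibbs samples $J_1,J_1'$ are independent
uniform vectors, so $|q|\ge1/M$ has probability at most $2e^{-N/(2M^2)}$.
Replacing $P$ by a Poisson number changes expected logarithms by $o(N)$.
Jensen's inequality thus gives
$\Lambda(0)\le2\E\log Z-N/(2M^2)+o(N)$. By concentration, $\mathcal{D}$ is
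negligible. In other words, w.h.p.,
\begin{equation}
|q|<1/M\qquad\text{or}\qquad D(c(X),c(X'))\le\rho.
\label{dich}
\end{equation}
In particular $w(X)$ equals $G\{X':D(c(X),c(X'))\le\rho\}$ up to $o_N(1)$
in probability. As $G$ is invariant under $X\to-X$, part (iii) will follow
from (iv), which gives $\E\langle w\rangle\to1-m$.

\medskip
To prove (iv) we add one issue $\xi$. The new Gibbs measure is
$G^+(dX)=T\psi(X,\xi)G(dX)$, where $T\equiv1/\langle\psi\rangle$. Everything
proved for $G$ holds for $G^+$, since we only used $P=\alpha N+O(1)$. As
$T\le e^{\beta M}$, negligible sets may be deleted from $G$ at a cost
$o_N(1)$. We write $\E_\xi$ for the average over the new issue alone.

Fix $K$ and $\kappa>0$, and consider the bounded observable
$\mathcal{O}(X,\xi)=\one_{W_X}\one\{\psi\ge e^{-\beta K}\}/\psi$. The
configurations with
\begin{equation}
\sum_\mu\mathcal{O}(X,\xi_\mu)>Nn\Big(\int_IF^{m-1}+\kappa\Big)
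\label{obs}
\end{equation}
are negligible. Indeed, for $0<\tau\le e^{-\beta K}$,
\[
\E[\psi e^{\tau\mathcal{O}}\,|\,z]\le\varphi(z)+
(\tau+\tau^2e^{\beta K})\one\{\zeta(z)\in I\}.
\]
Bound the indicator of (\ref{obs}) by the exponential of $\tau$ times the
difference of its two sides, and repeat the derivation of (\ref{frac}) for
a regular class. By (\ref{reg}) and the concavity of $v\mapsto v^m$, the
exponent changes by at most
\[
mn(\tau+\tau^2e^{\beta K})\int_IF^{m-1}
-mn\tau\Big(\int_IF^{m-1}+\kappa\Big)+o(n).
\]
For small fixed $\tau$ this is negative and of order $n$, which outweighs
the errors in (\ref{lower}) and (\ref{stab}).

Apply this to $G^+$. The $P+1$ issues are exchangeable, so
\[
\E\big\langle T\,\one_{W_X}\one\{\psi\ge e^{-\beta K}\}\big\rangle
\le\frac n\alpha\Big(\int_IF^{m-1}+\kappa\Big)+o_N(1).
\]
For fixed $X$ the Cauchy--Schwarz inequality gives
\[
\E_\xi\big[T\one\{\psi\ge e^{-\beta K}\}\,\big|\,W_X\big]\ge
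\frac{\Pp(\psi\ge e^{-\beta K}\,|\,W_X)^2}{\E_\xi[T^{-1}\,|\,W_X]}.
\]
Using (\ref{tight}), and letting $K\to\infty$ and $\kappa\to0$ after the
other limits, we obtain
\begin{equation}
\limsup_{M\to\infty}\limsup_{N\to\infty}
\E\left\langle\frac1{\E_\xi[T^{-1}\,|\,W_X]}\right\rangle
\le\frac1{|I|}\int_IF^{m-1}.
\label{first}
\end{equation}

\medskip
This suffices when $x\ge1$, so that $m=1$. Let $X,X'$ be regular, with
centers at distance $D\le\rho$ and center fields $z,z'$. Suppose first that
$D\ge2\varepsilon t$. By (\ref{reg}),
$\alpha\E[1-\psi;|z|\le\varepsilon t]=(1-o(1))M$, and the same holds for
$X'$. On the other hand
$\alpha\Pp(|z|,|z'|\le\varepsilon t)\le\alpha\varepsilon t/\pi\le0.4M$.
Hence $\alpha\E(1-\psi\psi')\ge3M/2$. The expected contribution of such
pairs to $Z^2$ is at most
\[
\exp N\big[2M\log\varepsilon+\log\alpha-3M/2+o(M)\big]
\le\exp N[2\cF-M/3],
\]
so they are negligible.

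Now suppose that $D<2\varepsilon t$. Choose $I=[\zeta_0-1,\zeta_0]$ with
$\zeta_0<0$ and $\int_{-\infty}^{\zeta_0}F<1/12$. We can write
$z'=\pm\sqrt{1-D^2}\,z+Dg$ with an independent standard Gaussian $g$, and
$|z|\sim\varepsilon t$ on $W_X$. Given $W_X$, the event $|z'|\le|z|$
therefore has probability at least $1/6$, and it implies
$\zeta(z')\le\zeta_0$. By (\ref{reg}),
$\E[\psi';\zeta(z')\le\zeta_0]\le\Pp(W_X)/12$. It follows that
$\E_\xi[1-\psi'\,|\,W_X]\ge1/12$. Averaging over $X'$ gives
$\E_\xi[T^{-1}\,|\,W_X]\le1-w(X)/12+o_N(1)$. The right side of
(\ref{first}) is $1$, so $w\to0$ in probability.

\medskip
From now on $x<1$, and we need an inequality opposite to (\ref{first}). We
first show that $G$ is divided into narrow clusters. Fix a regular class,
and let $\Q_c$ be the law of independent issues tilted by
$\varphi(c\cdot\xi)^s/\E\varphi^s$. For any event $\mathcal{E}_c$ depending
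on the issues, H\"older's inequality gives
\[
\E[Z_c^s\one_{\mathcal{E}_c}\,|\,(z_\mu)]\le
\E[Z_c\,|\,(z_\mu)]^s\,\Pp(\mathcal{E}_c\,|\,(z_\mu))^{1-s}.
\]
By Jensen's inequality under $\Q_c$, and by (\ref{stab}),
\begin{equation}
\E\sum_cZ_c^s\one_{\mathcal{E}_c}\le
e^{N(s\cF+o(n))}\max_c\Q_c(\mathcal{E}_c)^{1-s}.
\label{transfer}
\end{equation}
So if $\Q_c(\mathcal{E}_c)\le e^{-\kappa'Nn}$ for a fixed $\kappa'>0$, the
configurations for which $\mathcal{E}_{c(X)}$ occurs are negligible.

Let $S(c)$ count the issues with $|c\cdot\xi_\mu|\le\varepsilon t$, and let
$S_I(c)$ count those in $W_c$. Put
$S_0\equiv\alpha\E[f^s;|z|\le\varepsilon t]=O(n)$ and
\[
\Delta(c)\equiv\max\Big\{0,\ S(c)-NS_0,\ Nn\int_IF^x-S_I(c)\Big\}.
\]
Under $\Q_c$ the two counts are binomial. By (\ref{reg}) their means are
$N(S_0+o(n))$ and $Nn(\int_IF^x+o(1))$.

Fix $\delta>0$, and let $\delta\varepsilon/t<D(c,c')\le\rho$. Under $\Q_c$
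the count $S(c')$ is also binomial, with mean at least $N$ times
\[
S_0+\alpha\E\Big[\big(f(z)^s-f(\varepsilon t)^s\big)
\big(\one\{|z'|\le\varepsilon t\}-\one\{|z|\le\varepsilon t\}\big)\Big]-o(n).
\]
Here we used that $z$ and $z'$ have the same law. The integrand is
nonnegative, since $f$ increases with $|z|$. When $\zeta(z)\in[-2,-1]$, we
have $|z'|>\varepsilon t$ with conditional probability at least
$\cH(3/\delta)$. The mean is therefore at least $N(S_0+3\kappa n)$ for every
fixed $\kappa>0$ that is small enough in terms of $\delta$.

There are only $e^{NO(\log M)}$ such net points $c'$, and $\log M=o(n)$.
Chernoff's bound and (\ref{transfer}) show that, outside a negligible set,
$X$ is regular and
\begin{equation}
\Delta(c(X))\le\kappa Nn,\qquad
\Delta(c')\ge2\kappa Nn\ \text{ for all net points with }\
\delta\varepsilon/t<D(c(X),c')\le\rho.
\label{typ}
\end{equation}

Delete this negligible set from $G$. The centers of any two remaining
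configurations are at distance either at most $\delta\varepsilon/t$ or
greater than $\rho$. The first alternative is an equivalence relation, whose
classes we call \emph{clusters}. For a cluster $C$ let $w_C=G(C)$, and let
$Y_C$ be the Gibbs average of $\psi(\cdot,\xi)$ conditioned on $C$. Then
$T^{-1}=\sum_Cw_CY_C$, and by (\ref{dich}) we may replace $w(X)$ by the
weight of the cluster of $X$.

For $X\in C$, let $\Gamma_C$ be the set of net points $c$ with
$D(c,c(X))\le\rho$ and $\Delta(c)<2\kappa Nn$. By (\ref{typ}) this set does
not depend on the choice of $X$. It contains every center of $C$, and lies
within $\delta\varepsilon/t$ of each of them. For $c\in\Gamma_C$ the
symmetric difference of $W_c$ and $W_X$ thus has probability
$O(\delta\varepsilon/t)=O(\delta n/\alpha)$. With
$F_I\equiv|I|^{-1}\int_IF$, (\ref{reg}) gives
\begin{equation}
\E_\xi[Y_C\,|\,W_c]=F_I+O(\delta)+o(1)\qquad(c\in\Gamma_C),
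\label{mean}
\end{equation}
where the constant in $O(\delta)$ does not depend on $\delta$ or $\kappa$.

Let $\nu$ be any subsequential limit of the law of $w$; it does not depend
on the auxiliary parameters. Since $T^{-1}\le1-w_C+w_CY_C$, letting
$\delta\to0$ in (\ref{first}) and (\ref{mean}) yields
\begin{equation}
\int\frac{\nu(dw)}{1-w+wF_I}\le\frac1{|I|}\int_IF^{x-1}.
\label{A}
\end{equation}

For the opposite inequality we need a representative of each cluster whose
law is insensitive to a single issue. We obtain it from the exponential
mechanism of differential privacy \cite{mcsherry}. Fix $\theta>0$. Given
$X$, draw a net point $c$ with $D(c,c(X))\le\rho$, with probability
proportional to $e^{-\theta\Delta(c)}$. If $X\in C$, then $c\in\Gamma_C$
except with probability $e^{N(O(\log M)-\theta\kappa n)}$. Conditioned on
this, the law of $c$ depends only on $C$. Let $\chi_C$ be the probability,
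under that law, that $\xi\in W_c$.

Now perform the same draw in the system with $P+1$ issues. By (\ref{typ})
for that system, $S_I(c)\ge Nn(\int_IF^x-2\kappa)$ w.h.p. The draw is
symmetric in the issues, so this bounds from below the probability that
$\xi\in W_c$. Removing $\xi$ changes $\Delta$ by at most $1$, and hence
changes the law of $c$ given $X$ by a factor of at most $e^{2\theta}$.
Therefore
\begin{equation}
\frac n\alpha\Big(\int_IF^x-2\kappa\Big)\le
e^{2\theta}\,\E\sum_Cw_C\chi_CY_CT+o_N(1).
\label{second}
\end{equation}

We claim that in this upper bound $T$ may be replaced by
$1/(1-w_C+w_CY_C)$, at a total cost $O(\omega)=o(n/\alpha)$. By
(\ref{cross}), distinct clusters satisfy
\begin{equation}
\E_\xi\big[(\chi_C+1-Y_C)(1-Y_{C'})\big]\le2\omega.
\label{cross2}
\end{equation}
Let $Y_C'$ be the average of $\psi$ outside $C$, with $Y_C'=1$ if $w_C=1$.
Then $T^{-1}\ge Y_C'(1-w_C+w_CY_C)$. If $w_C>1/2$ or $T\le4$, we also have
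$Y_CT\le4$, and so
\[
Y_CT\le\frac{Y_C}{1-w_C+w_CY_C}+4(1-Y_C').
\]
By (\ref{cross2}) the last term contributes at most $8\omega$ to the
expected sum.

There remain the terms with $w_C\le1/2$, on the event $T>4$. Let
$\mathcal{U}$ be a family of clusters, chosen independently of $\xi$, with
total weight at least $1/3$. If $T>4$, then
$\sum_{C\in\mathcal{U}}w_C(1-Y_C)\ge3/4-2/3=1/12$. Writing $[\cdot]$ for the
weighted average over the clusters outside $\mathcal{U}$, we have
\[
\sum_{C\notin\mathcal{U}}w_C\chi_CY_CT\le
\min\{1,[\chi]/[Y]\}\le[\chi+1-Y].
\]
By (\ref{cross2}), the expectation of this sum on $\{T>4\}$ is at most
$24\omega$. If some cluster has weight above $1/2$, take it for
$\mathcal{U}$. Otherwise divide the clusters into two families of weight at
least $1/3$, and take each in turn. This proves the claim.

The function $Y\mapsto Y/(1-w+wY)$ is concave. We apply Jensen's inequality
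conditionally on $W_c$ in (\ref{second}), and use (\ref{mean}). Letting
$\theta,\kappa,\delta\to0$ after the other limits gives
\begin{equation}
\frac1{|I|}\int_IF^x\le\int\frac{F_I\,\nu(dw)}{1-w+wF_I}.
\label{B}
\end{equation}
Finally we shrink $I$ to a point $\zeta$. The number $v=1-F(\zeta)$ takes
every value in $(0,1)$, and (\ref{A}) and (\ref{B}) together give
\[
\int\frac{\nu(dw)}{1-vw}=(1-v)^{x-1}.
\]
Comparing powers of $v$,
\begin{equation}
\int w^j\,\nu(dw)=\prod_{i=1}^j\Big(1-\frac xi\Big).
\label{moments}
\end{equation}
These are the moments of $\mathrm{Beta}(1-x,x)$. Every subsequential limit
is therefore this law, which proves (iv) and completes the proof of the
theorem.

\medskip
\emph{Discussion:} At the critical interaction the society has no
preference for or against $B$, in agreement with \cite{neirotti}. In the
regime of the theorem its members nevertheless agree with one another: by
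(i), two of them differ on a fraction at most $\alpha^{-1+o(1)}$ of new
issues.

What they agree on changes character at $\alpha=e^{M+o(M)}$. For $0<x<1$
the issues single out a few positions that carry most of the Gibbs measure.
The overlap between replicas then has mean zero but is not concentrated at
zero, and (\ref{moments}) is the limiting probability that $j+1$ independent
copies all reach the same consensus. These are the statistics of a random
energy model at a fraction $x$ of its freezing temperature
\cite{derrida,ruelle}, so $\log\alpha$ acts as a temperature. The physical
temperature only translates the edge profile $F$, and drops out of the
limit laws. For $x\ge1$ no position has appreciable weight. Two copies are
then each almost unanimous, and agree with each other on half of the new
issues.

The transition occurs far beyond the scale $\alpha\sim M^2$ of the local
instability found at $\beta=\infty$ in \cite{weigt}. This suggests that
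local stability does not locate the transition in that problem either, but
our proof needs $\beta<\infty$. It also uses the rotation invariance of the
issues and the exponential growth of $\alpha$ with $M$. It makes no claim
about binary issues, about fixed $\alpha$, about interactions away from the
critical value, or about the time a particular dynamics needs to reach
equilibrium.

\end{document}
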